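# Sharp rates for adaptive higher-order finite elements in control-constrained optimal control, without assumptions on the active set

Claude

*Autonomous unpublished manuscript*

We study two linear-quadratic elliptic control problems on a convex polygon, with constant control bounds and with distributed or boundary observation. For Lagrange elements of degree $k\ge2$, we analyze the adaptive method of Schneider and Wachsmuth, combined with newest vertex bisection. For every desired state in $H^1(\Omega)$, the best iterate computed up to $N$ triangles has an $L^2$-error of order $N^{-3/2}$. Nothing is assumed about the active set. For desired states in $C^4(\bar\Omega)$, a variational discretization followed by a fitting step yields finite element controls of order $N^{-s/2}$ for all $s\le k+1$ with $s<6$. If the optimal control has a curved kink, the exponent $3/2$ cannot be exceeded on bisection meshes, and the exponent $3$ cannot be exceeded on any triangulations. We also show that the estimator for boundary observation is not efficient, which settles a problem left open by Schneider and Wachsmuth.

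## 1 Introduction

This paper concerns the order of convergence that adaptive finite elements can attain under control constraints. We work with the problem

$$\begin{aligned}\text{Minimize}\quad&\tfrac12\|y-y_d\|_Z^2+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}\\ \text{such that}\quad&-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\Gamma=\partial\Omega\\ \text{and}\quad&u_a\le u\le u_b .\end{aligned}\tag{1.1}$$

Here, $\Omega\subset\mathbb R^2$ is a convex polygon, $\alpha>0$, and $u_a<u_b$ are real numbers. The observation space is $Z=L^2(\Omega)$ (case D) or $Z=L^2(\Gamma)$ (case B).

The optimal control is a truncation of the adjoint state. It typically has a kink along a level set which is unknown and need not be a regular curve. Schneider and Wachsmuth [2015] proposed an estimator for the error in the norms of the objective, and used it with maximum marking. They observed improved rates numerically, but proved none. They left the efficiency of the estimator in case B open.

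We ask which rates can be guaranteed without any information on the active set. Let $N$ be the number of triangles and $k\ge2$ the polynomial degree. We prove the following in both cases.

- For $y_d\in H^1(\Omega)$, their method attains the rate $N^{-3/2}$, measured by the best iterate so far. This holds for every marking parameter in $(0,1]$, without a fine initial mesh or additional grading.
- For $y_d\in C^4(\bar\Omega)$, a variant which fits the mesh to the discrete active set attains the full order $N^{-(k+1)/2}$ for $k\le4$. For $k\ge5$, it attains every exponent below $3$.
- A single curved kink makes $3/2$ and $3$ upper bounds for the exponent on bisection meshes and on arbitrary triangulations, respectively.

In case B the estimator turns out not to be efficient, although it produces the optimal rate.

The closest earlier result is Gong et al. [2016]. It gives optimal rates in $L^2$ for linear elements, variational discretization and distributed observation. It builds on Demlow and Stevenson [2011] and requires mildly graded meshes and a fine initial mesh. The optimality of maximum marking is studied in Diening et al. [2016] and Li [2026].

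In a-priori analysis, it is customary to assume that the cells containing the kink have small total area, see Meyer and Rösch [2004]. The variational discretization of Hinze [2005] avoids this assumption, but its control is not a finite element function. Sevilla and Wachsmuth [2010] obtain $N^{-3/2}$ in this way with quadratic elements. Rösch and Wachsmuth [2017] prove estimates up to order $h^4$ for a mass lumping scheme on meshes refined at the kink. We know of no earlier convergence rate for an adaptive method with higher-order finite element controls and an arbitrary active set.

The main new ingredients are two estimates for level sets which need no nondegeneracy, Lemma 3.1 and Lemma 5.2. Truncation is known to be bounded on Besov spaces below a critical smoothness, see Bourdaud and Meyer [1991] and Oswald [1992]. The exponent $3/2$ corresponds exactly to the excluded critical value. Lemma 3.1 reaches it by using that the square root of a smooth function has bounded variation, an idea from Colombini et al. [1983]. Our inductions over scales are inspired by Yomdin [1987]. The finite element analysis adapts the local energy and duality arguments of Nitsche and Schatz [1974], see also Demlow et al. [2011].

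Section 2 describes the method and states the results. Section 3 treats the regularity of the solution. The rates are proved in Sections 4 and 5, and the negative results in Section 6.

## 2 Adaptive method and main results

### 2.1 Preliminaries: optimality conditions and notation

Let $a(v,w)=\int_\Omega\nabla v\cdot\nabla w+vw\,dx$, with associated operator $A$. Set $\Pi(p)=\operatorname{Proj}_{[u_a,u_b]}(p/\alpha)$. The solution of (1.1) is characterized by

$$a(\bar y,v)=(\bar u,v),\qquad a(\bar p,v)=(y_d-\bar y,v)_Z\quad\forall v\in H^1(\Omega),\qquad\bar u=\Pi(\bar p).$$

We always assume $y_d\in H^1(\Omega)$, and use its trace in case B. The letter $b$ stands for either of the levels $\alpha u_a$, $\alpha u_b$. Note that

$$\alpha\,\Pi(p)=p-(p-\alpha u_b)^++(\alpha u_a-p)^+.\tag{2.1}$$

We write $\|\cdot\|_S$ for the norm of $L^2(S)$ and $|\cdot|_{j,S}$ for the seminorm of $H^j(S)$. The distances of $x$ to $\Gamma$ and to the corners are $d(x)$ and $\sigma(x)$. The set $B(x,r)$ is the intersection of a disc with $\Omega$. Scaled Poincaré, trace, Sobolev and Bramble–Hilbert inequalities hold uniformly on these convex sets. The Hardy–Littlewood maximal operator $\mathcal M$ acts on extensions by zero. Constants in $\lesssim$ and $\simeq$ may depend on the data, the initial mesh and the parameters $k,s,\kappa$ below. They never depend on the current mesh or on the tolerance $t$.

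### 2.2 Finite element discretization and error estimator

Let $P^k$ be the polynomials of degree at most $k$, where $k\ge2$. On a triangulation $\mathcal T$, let $\mathcal P^k$ be the Lagrange space and $\mathcal I$ the nodal interpolation. We seek $y_h,p_h\in\mathcal P^k$ with

$$a(y_h,v_h)=(u_h,v_h),\qquad a(p_h,v_h)=(y_d-y_h,v_h)_Z\qquad\forall v_h\in\mathcal P^k .$$

The *nodal scheme* of Schneider and Wachsmuth [2015] uses $u_h=\mathcal I\,\Pi(p_h)$. The *variational scheme* uses $u_h=\Pi(p_h)$. Since $u_h$ is bounded, solutions exist by Brouwer's theorem, and any solution may be taken. All integrals are evaluated exactly.

For a discrete solution $v_h$ with volume data $f$ and Neumann data $g$, we set

$$R_K(v_h)^2=h_K^2\|f+\Delta v_h-v_h\|_K^2+h_K\|[\![\nabla v_h]\!]_n\|^2_{\partial K}.$$

Here, $h_K=\operatorname{diam}K$, and the jump means $\partial_nv_h-g$ on $\Gamma$. With $d_K=\operatorname{dist}(K,\Gamma)$, the indicators are

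$$\eta_{K,\rm adj}=h_KR_K(p_h),\qquad \eta_{K,\rm state}^2=R_K(y_h)^2\cdot\begin{cases}h_K^2&\text{in case D},\\ \min\{h_K,\,d_K^{1-2k}h_K^{2k}\}&\text{in case B}.\end{cases}$$

Further, $\eta_{K,\rm VI}$ is the $L^2(K)$-norm of the pointwise distance of $(p_h/\alpha,u_h)$ to the graph of $\operatorname{Proj}_{[u_a,u_b]}$. In particular, $\eta_{K,\rm VI}\le\|u_h-\Pi(p_h)\|_K$. We define

$$\eta_K^2=\eta_{K,\rm state}^2+\alpha^{-1}\eta_{K,\rm adj}^2+\alpha\,\eta_{K,\rm VI}^2,\qquad\eta^2=\sum_{K\in\mathcal T}\eta_K^2 .$$

For both schemes, [Schneider and Wachsmuth, 2015, Theorems 2.4 and 3.2, Section 4.1] yields

$$\operatorname{err}(y_h,u_h,p_h):=\|\bar y-y_h\|_Z+\|\bar u-u_h\|_\Omega+\|\bar p-p_h\|_\Omega\lesssim\eta.\tag{2.2}$$

Inverse estimates give a number $t_0$ with $\eta\le t_0$ on all meshes considered below.

The adaptive method generates meshes $\mathcal T_0,\mathcal T_1,\dots$ with estimators $\eta_0,\eta_1,\dots$, and stops if an estimator vanishes. For fixed $\kappa\in(0,1]$, it marks all $K\in\mathcal T_j$ with $\eta_K^2\ge\kappa\max_{K'}\eta_{K'}^2$. Each marked triangle is bisected, and the mesh is completed by newest vertex bisection. We assume the usual compatible labeling of $\mathcal T_0$. By [Stevenson, 2008, Theorems 5.1, 5.2 and 6.1], see also Binev et al. [2004], we have:

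- **(B1)** $\#\mathcal T_J-\#\mathcal T_0$ is at most a constant times the number of triangles marked before step $J$.
- **(B2)** Every triangle $K'$ created by bisecting $K$ and completing the mesh satisfies $h_K+\operatorname{dist}(K,K')\lesssim h_{K'}$.

### 2.3 Main results

The first three theorems hold in both cases D and B.

**Theorem 2.1.** Assume one of the following.

(a) The nodal scheme is used, $y_d\in H^1(\Omega)$, and $s=3$.

(b) The variational scheme is used, $y_d\in C^4(\bar\Omega)$, $3\le s\le k+1$, and $s<6$.

Then, for all $J\ge0$,

$$\min_{j\le J}\eta_j\lesssim(\#\mathcal T_J)^{-s/2}.$$

By (2.2), the same bound holds for the error of the iterate with the smallest estimator. From now on,

$$\tau:=\frac2{s+1}.$$

**Theorem 2.2.** Assume (b) and let $0<t\le t_0$. The method reaches a first mesh $\mathcal T$ with $\max_K\eta_K\le t$. The construction of Section 5.1, which uses only $p_h$ and $t$, subdivides $\mathcal T$ into a conforming triangulation $\hat{\mathcal T}$. Let $\hat u_h$ be the nodal interpolant of $\Pi(p_h)$ of degree $k$ on $\hat{\mathcal T}$. Then,

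$$\#\hat{\mathcal T}\lesssim t^{-\tau},\qquad\operatorname{err}(y_h,\hat u_h,p_h)\lesssim t^{1-\tau/2}\lesssim(\#\hat{\mathcal T})^{-s/2}.$$

The mesh $\hat{\mathcal T}$ need not be shape regular. All three functions belong to its Lagrange space, but $y_h$ and $p_h$ are not recomputed on it.

**Theorem 2.3.** Let $y_d\in C^4(\bar\Omega)$. Suppose that $\bar p=b$ at a point of $\Omega$ where $\nabla\bar p\ne0$ and the level line has nonzero curvature. Then, every piecewise polynomial $v$ of degree $k$ on $N$ triangles satisfies

$$\|\bar u-v\|_\Omega\gtrsim\begin{cases}N^{-3/2}&\text{on bisection refinements of }\mathcal T_0,\\ N^{-3}&\text{on arbitrary triangulations.}\end{cases}$$

Such data exist on every convex polygon.

**Theorem 2.4.** In case B, for every $k\ge2$, there are analytic data on a square, bisection meshes of maximal size $\simeq h\to0$, and functions solving both schemes, such that

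$$\Big(\sum_K\eta_{K,\rm state}^2\Big)^{1/2}\gtrsim h^{-1/(2k+1)}\operatorname{err}(y_h,u_h,p_h).$$

## 3 Regularity of the optimal solution

Since $\Omega$ is a convex polygon, $\bar y,\bar p\in H^2(\Omega)$, see Grisvard [1985]. Hence, $\bar u\in H^1(\Omega)$. We apply interior estimates to $\bar p$ on discs of radius $d/2$. For $\bar y$, even reflection across an edge allows radii comparable to $\sigma$. Summation gives

$$d\,D^3\bar p\in L^2(\Omega),\qquad\sigma\,D^3\bar y\in L^2(\Omega).\tag{3.1}$$

### 3.1 Level sets of the adjoint state

The following function is, heuristically, the density of triangles needed to resolve the kink with local error $t$. With $0/0=0$, we set

$$F_t:=\sum_{b}\frac{|\nabla\bar p|^2}{(\bar p-b)^2+t\,|\nabla\bar p|}.$$

**Lemma 3.1.** We have $\int_\Omega F_t\,dx\lesssim t^{-1/2}$ for all $t>0$.

*Proof.* It suffices to treat one level $b$, with $|\partial_1\bar p|$ in place of $|\nabla\bar p|$. On almost every open horizontal chord $I$ of $\Omega$, the function $f=\partial_1\bar p$ is of class $H^2_{\rm loc}\subset C^1$. Put $\phi=\operatorname{sgn}(f)\,|f|^{1/2}$.

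For $i\in\mathbb Z$, consider those components of $\{2^{i-1}<|f|<2^{i+2}\}$ which meet $E_i=\{2^i\le|f|\le2^{i+1}\}$. On each of them, $\bar p$ is monotone. By substitution, its part in $E_i$ contributes at most

$$\int_{\mathbb R}\frac{2^{i+1}\,d\xi}{\xi^2+t2^i}=2\pi\,2^{i/2}t^{-1/2}.$$

Unless the component is all of $I$, the variation of $\phi$ on it is $\gtrsim2^{i/2}$. Each point lies in at most three components. Therefore,

$$\int_I\frac{f^2}{(\bar p-b)^2+t|f|}\,dx_1\lesssim t^{-1/2}\big(\sup_I|\phi|+\operatorname{Var}_I\phi\big).$$

The supremum is integrable in $x_2$, since $\bar p$ has an extension in $H^2(\mathbb R^2)$.

Let $W$ be a square of side $h_W$ in a Whitney decomposition of $\Omega$, and let $J=I\cap W$. Let $J_i$ be the components of $\{f'\neq0\}$ in $J$. The critical values of $f$ form a null set, so

$$\operatorname{Var}_J\phi\le\sum_i(2\operatorname{osc}_{J_i}f)^{1/2}.$$

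If $f'$ has a zero in $J$, it vanishes at an endpoint of every $J_i$, and $\operatorname{osc}_{J_i}f\le|J_i|\int_{J_i}|f''|$. Otherwise, there is only one component. By the Cauchy–Schwarz inequality, in both cases

$$\operatorname{Var}_J\phi\le\Big(2\int_J|f'|+h_W|f''|\,dx_1\Big)^{1/2}.$$

Set $m_W=|\bar p|_{2,W}+h_W|\bar p|_{3,W}$. Integration in $x_2$ and summation yield

$$\int\operatorname{Var}_I\phi\,dx_2\lesssim\sum_Wh_Wm_W^{1/2}\le\Big(\sum_Wh_W^{4/3}\Big)^{3/4}\Big(\sum_Wm_W^2\Big)^{1/4}.$$

There are $O(1/h)$ Whitney squares of side $h$. Hence, the right-hand side is finite by (3.1). ∎

For higher rates, we need pointwise expansions of a truncated function. For noninteger $m>0$, let $\|v\|_{m,z}$ be the least $C$ with the following property. There is a polynomial $\pi$ of degree less than $m$, with coefficients at $z$ bounded by $C$, such that $|v(z')-\pi(z')|\le C|z'-z|^m$ for $|z'-z|\le1$.

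**Lemma 3.2.** Let $1<m<4$ be noninteger and $0<\theta<1/(m-1)$. Let $p\in C^4$ satisfy $|D^ip|\le1$, $1\le i\le4$, on $\{|z|<3\}$. Then,

$$\int_{|z|<1}\|p^+-p^+(z)\|_{m,z}^\theta\,dz\le C(m,\theta).$$

*Proof.* Let $1/\varepsilon$ be a large integer. Subdivide $[-1,1]^2$ successively into squares of side $1,\varepsilon,\varepsilon^2,\dots$ A square $Q$ of side $h$ is called *cut* if $p$ has a zero in the concentric square $3Q$. We set $\omega_Q=\sup_{3Q}|p|+(h/\varepsilon)^4$.

Let $Q$ be cut and let $q$ be the cubic Taylor polynomial at its center. On $3Q$, we have $|p-q|<C_0h^4$. Markov's inequality gives $|\nabla p|\le C\omega_Q/h$ there. Consider a cut child $Q'$. There are two possibilities.

- $3Q'$ meets one of the algebraic curves $\{q=\pm C_0h^4\}$. This happens for at most $C/\varepsilon$ children, and $\omega_{Q'}\le C\varepsilon\omega_Q$.
- $|q|<C_0h^4$ on $3Q'$. Then, $\omega_{Q'}\le C\varepsilon^4\omega_Q$.

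These constants do not depend on $\varepsilon$. For $\Psi(Q)=h^2(\omega_Q/h^m)^\theta$ and small $\varepsilon$, the cut children therefore satisfy

$$\sum_{Q'}\Psi(Q')\le C\big(\varepsilon^{1-(m-1)\theta}+\varepsilon^{(4-m)\theta}\big)\Psi(Q)\le\tfrac12\Psi(Q).$$

Fix such an $\varepsilon$. It follows that $\mathcal N(z)=1+\sup\{\omega_Q/h_Q^m:Q\ni z\text{ is cut}\}$ satisfies $\int\mathcal N^\theta\le C$, where $\sup\emptyset=0$.

It remains to bound the norm at $z$ by $C\mathcal N(z)$. If all squares containing $z$ are cut, we take $\pi=0$. Otherwise, let $h$ be the side of the largest uncut one, and let $\pi$ be the Taylor polynomial of $p^+$ at $z$. For $|z'-z|\le h$, the remainder is bounded by Taylor's theorem. If $h<1$, the parent is cut, and Markov's inequality gives $|D^ip(z)|\lesssim\mathcal N(z)h^{m-i}$ for $i<m$. For $|z'-z|\ge h$, this bounds $|\pi(z')|$ by $C\mathcal N(z)|z'-z|^m$. The cut ancestors give the same bound for $p^+(z')$. ∎

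### 3.2 Local approximation of state and adjoint state

**Proposition 3.3.** Assume (a) or (b). There are $\theta>\tau$ and a function $G\ge1$ with $\int_\Omega G^\theta<\infty$, such that for almost all $x$ and all $r>0$

$$\inf_{q\in P^k}|\bar p-q|_{2,B(x,r)}\le r^{s-1}G(x),\qquad\inf_{q\in P^k}|\bar y-q|_{2,B(x,r)}\le r^{s-1}d(x)^{1/2}G(x).$$

*Proof.* (a) By (3.1), the function $f=|D^2\bar p|^2+d^2|D^3\bar p|^2+|D^2\bar y|^2+\sigma^2|D^3\bar y|^2$ is integrable. For $\bar p$, use the Bramble–Hilbert lemma if $r\le d(x)/2$, and $q=0$ otherwise. For $\bar y$, do the same with $\sigma$ in place of $d$. This proves the estimates with

$$G=1+C(d^{-1}+d^{-1/2}\sigma^{-1})(\mathcal Mf)^{1/2}.$$

Each of $d^{-1/2}$, $\sigma^{-1}$ and $(\mathcal Mf)^{1/2}$ is integrable to every power below $2$. Hence, every $\theta\in(1/2,2/3)$ is admissible.

(b) Since $s<6$, we can choose $\gamma\in(0,1)$, $\theta>\tau$ and a noninteger $m\in(s-2,4)$ with

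$$(m-1)\theta<1,\qquad(s-\tfrac32-\gamma)\theta<1,\qquad(s+\tfrac12)\theta<2.\tag{3.2}$$

The functions $\bar y,\bar p,\bar u$ are bounded. Rescale $B(x,c\sigma(x))$ to unit size, with $c$ so small that it meets at most one edge. On slightly shrinking sets, local regularity theory gives uniform bounds for $\bar y$ in $C^{1,\gamma}$, then for $\bar p$ in $C^{2,\gamma}$, and then for $\bar y$ in $C^{2,\gamma}$.

Now center the coordinates at $x$ and rescale by $\varrho=d(x)/8$. Put $\beta=d(x)/\sigma(x)$, and note that $\varrho\lesssim\beta$. In these coordinates, interior Schauder estimates give $|D^i\bar p|\lesssim\beta$ for $1\le i\le4$ and $|z|<3$. By (2.1) and Lemma 3.2,

$$\|\bar u-\bar u(0)\|_{m,z}\lesssim\beta\,\mathcal N(z),\qquad\text{where }\mathcal N\ge1,\quad\int_{|z|<1}\mathcal N^\theta\lesssim1 .$$

We use the pointwise Schauder estimate of Calderón and Zygmund [1961]. Suppose that $-\Delta v+\varrho^2v=f$ on the unit disc around $z$, and let $\Theta=\|f\|_{m,z}+\|v\|_{L^\infty}$. Then, $\|v\|_{m+2,z}\lesssim\Theta$. Moreover, the remainder of the expansion has $H^2$-seminorm $\lesssim\Theta r^{m+1}$ on discs of radius $r\le1/2$ around $z$.

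We apply this to $v=\bar y-q_2$, where $q_2$ is the quadratic Taylor polynomial at $0$. Here, $\|v\|_{L^\infty}\lesssim\beta^{2+\gamma}$. The right-hand side vanishes at $0$ and satisfies $\|f\|_{m,z}\lesssim\varrho^2\beta\mathcal N(z)$. Thus, $\Theta\lesssim\beta^{2+\gamma}\mathcal N(z)$. In particular, $\|\bar y-\bar y(0)\|_{m,z}\lesssim\beta\mathcal N(z)$, and the same argument applies to $\bar p$.

We discard all terms of degree above $k$ and scale back. Since $s\le\min\{k+1,m+2\}$, we obtain for $v\in\{\bar y,\bar p\}$, $z\in B(x,\varrho)$ and $r\le\varrho/2$

$$\inf_{q\in P^k}|v-q|_{2,B(z,r)}\lesssim r^{s-1}\,d^{\,2+\gamma-s}\sigma^{-2-\gamma}\,\mathcal N(z).$$

For $\varrho/2\le r\le c'\sigma$, the same estimate follows from the $C^{2,\gamma}$-bounds. For $r\ge c'\sigma$, it follows from $v\in H^2(\Omega)$. We cover $\Omega$ by discs $B(x,\varrho)$ with bounded overlap and set $G=C\,d^{\,3/2+\gamma-s}\sigma^{-2-\gamma}\mathcal N$. The last two conditions in (3.2) give the integrability of $G^\theta$ at the edges and at the corners, respectively. ∎

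### 3.3 A reference mesh size

The next lemma provides a mesh size which is sufficient for a local error $t$. It enters only the analysis.

**Lemma 3.4.** For $0<t\le t_0$, there is a positive function $H=H_t$ on $\bar\Omega$ with Lipschitz constant $1/100$ and the following properties, where $B_i(x):=B(x,iH(x))$.

(i) $H_t$ is nondecreasing in $t$, and $t^{-2/3}H_t$ is nonincreasing in $t$.

(ii) $H\lesssim t^{\tau/2}$, $\int_\Omega H^{-2}\lesssim t^{-\tau}$, and $\int_{B(x,R)}H^{-2}\lesssim R^2/H(x)^2$ for all $R>0$.

(iii) For every $x$, there is $q\in P^k$ such that $\zeta=\bar p-q$ satisfies, on $B_4(x)$,
$$\|\zeta\|+H|\zeta|_1+H^2|\zeta|_2+H\|\zeta\|_{L^\infty}\lesssim t .$$
The same holds for $\bar y$ with right-hand side $t\,(H(x)+d(x))^{1/2}$.

*Proof.* Let $w=c\,(\mathcal M(G^\theta))^{\tau/\theta}$, where $c\ge1$ is so large that $\int_\Omega w>t_0^\tau$. Then, $w\ge G^\tau\ge1$ almost everywhere in $\Omega$. By Coifman and Rochberg [1980], $w$ is an $A_1$-weight: its mean over any disc is at most a constant times its essential infimum there.

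Define $r=r_t(x)$ by $\int_{B(x,r)}w=t^\tau$. This function is $1$-Lipschitz in $x$ and increasing in $t$, and $r\lesssim t^{\tau/2}$. The $A_1$-property gives $r_t^{-2}\lesssim t^{-\tau}w$. Moreover, $w\lesssim t^\tau r^{-2}$ on a subset of $B(x,r)$ of positive measure. These two facts and the $A_1$-property give (ii) for $r_t$ if $R\ge r/2$. For smaller $R$, Lipschitz continuity suffices.

On that subset, $G\lesssim t\,r^{-s-1}$. By Proposition 3.3, the best approximation errors in $|\cdot|_{2,B(x,r)}$ are $\lesssim tr^{-2}$ for $\bar p$ and $\lesssim tr^{-2}(r+d(x))^{1/2}$ for $\bar y$. We set

$$H_t(x)=\frac1{100}\max_{t\le t'\le t_0}(t/t')^{2/3}r_{t'}(x).$$

Then, (i) holds, and $H_t\ge r_t/100$. The remaining parts of (ii) follow by using the maximizing $t'$ at $x$. For this $t'$ and $r=r_{t'}(x)$, we have $B_4(x)\subset B(x,r)$ and

$$t'r^{-2}\lesssim tH^{-2},\qquad t'r^{-2}(r+d)^{1/2}\lesssim tH^{-2}(H+d)^{1/2}.$$

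This bounds $|\zeta|_2$. The other terms in (iii) follow after adding an affine function to $q$. ∎

For each $t$, we fix points $x_i$ such that the sets $B_1(x_i)$ cover $\Omega$ and the sets $B_4(x_i)$ have bounded overlap. By (ii), there are $\lesssim t^{-\tau}$ of them.

## 4 Convergence rate of the adaptive method

In Sections 4.1 and 4.2, we consider any bisection mesh and any $t$ with $\max_K\eta_K\le t\le t_0$. We abbreviate

$$T:=t+t^{\tau/2}\eta .$$

A triangle is *$\delta$-small* if $h_K\le\delta H$ somewhere on $K$, and *$\delta$-large* otherwise. Our aim is to show that triangles far below the required size are never marked.

### 4.1 Error of the FE discretization

We begin with the dual problem. Fix $\lambda\in(1,2)$ such that all angles of $\Omega$ are less than $\pi/\lambda$.

**Lemma 4.1.** Let $\psi$ be supported in $B(x_0,r)$, with $r\le\operatorname{diam}\Omega$ and $\|\psi\|_\Omega\le1$. Let $\varphi=A^{-1}\psi$ and $R=|x-x_0|$. Then, $|\varphi|_{2,\Omega}\lesssim1$, $\|\varphi\|_\Omega+\|\varphi\|_\Gamma\lesssim r$, and

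$$|D^j\varphi(x)|\lesssim\mu\,R^{-\lambda}\min\{R,\sigma(x)\}^{\lambda-j}\qquad\text{for }R\ge2r,\ 2\le j\le k+1,\tag{4.1}$$

with $\mu=r$. If $|\int\psi|\lesssim r^2$, then (4.1) holds with $\mu=r^2/R$, and $|\varphi(x)|\lesssim r^2/(r+R)$ in $\Omega$.

*Proof.* Suppose that $-\Delta z+z=0$ in $B(x,R)$, with homogeneous Neumann data on the adjacent part of $\Gamma$. Then,

$$|D^jz(x)|\lesssim R^{-\lambda}\min\{R,\sigma(x)\}^{\lambda-j}\|z\|_{H^1(B(x,R))},\qquad j\ge1.\tag{4.2}$$

Away from the corners, this follows by reflection. Near a corner of angle $\omega$, it follows from the expansion of $z$ in the functions $I_{n\pi/\omega}(\rho)\cos(n\pi\vartheta/\omega)$, where $I$ denotes the modified Bessel functions.

Let $\mathcal G$ be the kernel of the bounded operator $A^{-1}:H^1(\Omega)'\to H^1(\Omega)$. Applying (4.2) in both variables gives $|\nabla_x\nabla_\xi\mathcal G|\lesssim|x-\xi|^{-2}$. We integrate along paths avoiding $x$ and use symmetry and $\int_\Omega\mathcal G(x,\xi)\,d\xi=1$. This gives $|\nabla\mathcal G|\lesssim|x-\xi|^{-1}$, and then

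$$|\mathcal G(x,\xi)-\mathcal G(x,\xi')|\lesssim1+\Big|\log\frac{|x-\xi|}{|x-\xi'|}\Big|,\qquad|\mathcal G(x,\xi)|\lesssim1+\big|\log|x-\xi|\big| .$$

Since $\|\psi\|_{L^1}\lesssim r$, the $L^2$-bounds follow, as does $|\varphi|+|\nabla\varphi|\lesssim r/R$ for $R\ge3r/2$.

Now let $|\int\psi|\lesssim r^2$. Subtracting $\mathcal G(x,x_0)$ from the kernel gives $|\varphi|+R|\nabla\varphi|\lesssim r^2/R$ for $R\ge3r/2$. For smaller $R$, subtracting $\mathcal G(x,\xi')$ with $|x-\xi'|\simeq r$ gives $|\varphi|\lesssim r$.

In both situations, $\|\varphi\|_{H^1(B(x,R/4))}\lesssim\mu$ for $R\ge2r$, and (4.2) implies (4.1). The $H^2$-bound is due to convexity. ∎

**Lemma 4.2.** There is $\delta_0>0$ such that, for all $x\in\bar\Omega$ and $\delta\le\delta_0$,

$$\sum_{\substack{K\ \delta\text{-small}\\K\cap B_1(x)\ne\emptyset}}\big(\eta_{K,\rm state}^2+\eta_{K,\rm adj}^2\big)\lesssim\delta\,T^2,\qquad\|\bar p-p_h\|_{B_2(x)}+H(x)\,|\bar p-p_h|_{1,B_2(x)}\lesssim T.$$

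The constants do not depend on $\delta$.

*Proof.* Let $(v,v_h)$ be $(\bar y,y_h)$ or $(\bar p,p_h)$, and set $e=v-v_h$, $R_K=R_K(v_h)$. We call the state equation in case B the *weighted case*, and set

$$\nu(x,h)=h^{k-1}(h+d(x))^{1/2-k}\ \text{ in the weighted case},\qquad\nu=1\ \text{ otherwise}.$$

The indicator of $v_h$ on $K$ is comparable to $h_K\nu(x,h_K)R_K$ for any $x\in K$. Moreover, $h^{1/2}\nu(x,h)$ increases with $h$. For continuous $\varphi\in H^1(\Omega)$, we have

$$a(e,\varphi)=(f_0,\varphi)+(g_0,\varphi)_\Gamma+\operatorname{Res}(\varphi),\qquad|\operatorname{Res}(\varphi)|\lesssim\sum_KR_K\|\varphi-\mathcal I\varphi\|_{L^\infty(K)}.\tag{4.3}$$

Here, $f_0$ and $g_0$ are the differences between the exact and the discrete right-hand sides. By (2.2), $\|f_0\|_\Omega+\|g_0\|_\Gamma\lesssim\eta$. In the weighted case, $g_0=0$.

*Step 1: local energy estimate.* Fix $x$ and write $H=H(x)$, $B_i=B_i(x)$, $\nu=\nu(x,H)$. Choose $\delta_0$ so small that the patch $\omega_K$ of a $\delta_0$-small triangle meeting $B_i$ lies in $\bar B_{i+1}$, for $i=1,3$. Let $c$ be the mean of $e$ on $B_4$, and put

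$$E=t/\nu+\|e-c\|_{B_4}+H^2\|e\|_{B_4}+H^2\|f_0\|_\Omega+H^{3/2}\|g_0\|_\Gamma .$$

We claim that

$$|e|_{1,B_2}^2+\sum_{K\ \delta_0\text{-small},\ K\cap B_1\neq\emptyset}R_K^2\lesssim E^2/H^2.\tag{4.4}$$

Take $\zeta=v-q$ from Lemma 3.4 (iii), whose right-hand side is $\lesssim t/\nu$. Then, $z=q-v_h-c\in\mathcal P^k$ satisfies $e=\zeta+z+c$ and $\|z\|_{B_4}\lesssim E$. The element residual is $-\Delta e+e-f_0$, and the boundary residual is $g_0-\partial_ne$. For small triangles meeting $B_3$, inverse estimates give $R_K\lesssim|z|_{1,\omega_K}+r_K$, where

$$r_K=h_K\|\Delta\zeta-e+f_0\|_K+h_K^{1/2}\|\partial_n\zeta-g_0\|_{\partial K\cap\Gamma},\qquad\sum r_K^2\lesssim E^2/H^2 .$$

Let $0\le\chi\le1$ be a smooth cutoff with $\chi=1$ on $B_2$, $\chi=0$ outside $B_3$, and $|\nabla\chi|\lesssim1/H$. Set $X=\|\chi\nabla z\|_\Omega$ and test (4.3) with $\varphi=\chi^2z$. The product rule and the trace inequality yield

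$$X^2\lesssim(X+E/H)\,E/H+|\operatorname{Res}(\varphi)| .$$

On a small triangle, we may subtract a constant from $\chi^2$ before interpolating. With $\chi_K=\max_K\chi$, inverse estimates give

$$\|\varphi-\mathcal I\varphi\|_{L^\infty(K)}\lesssim\chi_KH^{-1}\|z\|_K,\qquad\chi_K|z|_{1,\omega_K}\lesssim\|\chi\nabla z\|_{\omega_K}+H^{-1}\|z\|_{\omega_K}.$$

Hence, the small triangles contribute $\lesssim(X+E/H)E/H$ to the residual.

Only boundedly many large triangles meet $B_3$. They satisfy $R_K\lesssim t/(\nu H)$, because $\eta_K\le t$. Further, $K\cap B_4$ is convex with area $\gtrsim H^2$, so $\|\varphi\|_{L^\infty(K)}\lesssim E/H$. They contribute $\lesssim E^2/H^2$. Thus, $X\lesssim E/H$, and (4.4) follows.

*Step 2: duality.* Let $Y$ be the supremum over $x$ of

$$\nu\,\big(\|e-c\|_{B_4}+H\|e\|_{B_4}\big)\ \text{ in the weighted case},\qquad\|e\|_{B_4}\ \text{ otherwise}.$$

It is finite, and $\nu E\lesssim T+Y$ for all $x$, since $H\lesssim t^{\tau/2}$. We show $Y\lesssim T$.

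Fix $x_0$ and put $r=4H(x_0)$, $\nu_0=\nu(x_0,r)$. We have to bound $\nu_0(e,\psi)=\nu_0a(e,\varphi)$ for $\psi,\varphi$ as in Lemma 4.1. In the weighted case, it suffices to consider $|\int\psi|\lesssim r^2$. By that lemma, the terms with $f_0$ and $g_0$ contribute $\lesssim r\eta\lesssim T$.

To estimate the residual, let $\delta\le\delta_0$. We use two kinds of sets $S$: the balls $B_2(x_i)$ and the $\delta$-large triangles. Let $h_S=\operatorname{diam}S$ and $\nu_S=\nu(x_S,h_S)$ for some $x_S\in S$. Put

$$\epsilon_S=\inf_{q\in P^k}|\varphi-q|_{2,S}\ \text{ for balls},\qquad\epsilon_K=h_K^{-1}\|\varphi-\mathcal I\varphi\|_{L^\infty(K)}\lesssim\inf_{q\in P^k}|\varphi-q|_{2,K}\ \text{ for triangles}.$$

We use (4.4) for the $\delta$-small triangles and $\eta_K\le t$ for the others. This gives

$$\nu_0|\operatorname{Res}(\varphi)|\lesssim\delta\,(T+Y)\sum_{\text{balls}}\frac{\nu_0}{\nu_S}\epsilon_S+t\sum_{K\ \delta\text{-large}}\frac{\nu_0}{\nu_K}\epsilon_K .\tag{4.5}$$

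In Step 3, we bound the two sums by $C$ and $C_\delta$, respectively. Then, $Y\le C_\delta T+C\delta Y$, and a small $\delta$ gives $Y\lesssim T$. The lemma now follows from (4.4), because $h_K\nu(\cdot,h_K)\lesssim\delta^{1/2}H\nu(\cdot,H)$ on $\delta$-small triangles.

*Step 3: the sums in (4.5).* In this step, constants may depend on $\delta$ for triangles, but not for balls.

First, let $\nu=1$. Only boundedly many sets meet $B(x_0,2r)$, and each has $\epsilon_S\lesssim1$. For the others, $k\ge2$ and the Sobolev–Poincaré inequality give $\epsilon_S\lesssim\|D^3\varphi\|_{L^1(S)}$. By (4.1) and $\lambda>1$, the integral of $|D^3\varphi|$ over an annulus $R\simeq\varrho$ is $\lesssim r/\varrho$. Summation over dyadic $\varrho\ge2r$ proves the claim.

In the weighted case, let $\varrho_S=\operatorname{dist}(S,x_0)$, $D_S=h_S+\operatorname{dist}(S,\Gamma)$ and $D_0=r+d(x_0)$. Then,

$$\frac{\nu_0}{\nu_S}\simeq\Big(\frac{D_S}{D_0}\Big)^{1/2}\Big(\frac r{D_0}\,\frac{D_S}{h_S}\Big)^{k-1},\qquad D_S\le D_0+\varrho_S+h_S.\tag{4.6}$$

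Consider the sets with $\varrho_S\le\max\{2r,h_S\}$. Since $H$ is Lipschitz, they satisfy $h_S\gtrsim r$, and $h_S\simeq r$ for balls. There are boundedly many of each dyadic size. Lemma 4.1 gives $\epsilon_S\lesssim r/h_S$, and (4.6) gives $\nu_0/\nu_S\lesssim(h_S/r)^{1/2}$. Their sum is therefore bounded.

For the remaining sets, let $\Phi$ be the right-hand side of (4.1) with $j=2$ and $\mu=r^2/R$. Using (4.1) with $j=2$ or $j=k+1$, and $\sigma\ge d$, we find

$$\epsilon_S\lesssim\Big(\frac{h_S}{\min\{\varrho_S,D_S\}}\Big)^{k-1}\|\Phi\|_S,\qquad\text{hence}\qquad\frac{\nu_0}{\nu_S}\epsilon_S\lesssim\Big(\frac{\varrho_S}r\Big)^{1/2}\|\Phi\|_S .$$

By Lemma 3.4 (ii), there are $\lesssim(\varrho/r)^2$ such sets with $\varrho_S\simeq\varrho$. The $L^2$-norm of $\Phi$ on their union is $\lesssim(r/\varrho)^2$. By the Cauchy–Schwarz inequality, they contribute $\lesssim(r/\varrho)^{1/2}$. This is summable over dyadic $\varrho\ge2r$. ∎

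### 4.2 Error in the variational inequality

For the variational scheme, $\eta_{K,\rm VI}=0$, and we set $L_t=H_t$. For the nodal scheme, we set

$$L_t=\min\Big\{H_t,\ \frac{c_1}{2\,\mathcal M(F_t^{1/2})}\Big\},$$

with a constant $c_1$ determined in the next proof. In both schemes, $L=L_t$ is nondecreasing in $t$. Recall that $\tau=1/2$ for the nodal scheme. Lemma 3.1 and the boundedness of $\mathcal M$ on $L^2$ give

$$\int_\Omega L_t^{-2}\,dx\lesssim t^{-\tau}.\tag{4.7}$$

A triangle is *$\delta$-fine* if $h_K\le\delta L$ somewhere on $K$. Fine triangles are small.

**Lemma 4.3.** Let $\delta\le\delta_0$. Every $\delta$-fine triangle satisfies $\eta_{K,\rm VI}\lesssim\delta T$, and

$$\sum_{K\ \delta\text{-fine}}\eta_{K,\rm VI}^2\lesssim\delta^2\,t^{-\tau}T^2 .$$

*Proof.* Consider the nodal scheme and a fine triangle $K$ meeting $B_1(x_i)$. Let $q$ approximate $\bar p$ on $B_4(x_i)$ as in Lemma 3.4 (iii). Choose $x\in K$ such that $\ell=L(x)$ satisfies $h_K\le\delta\ell$ and $\ell\ge\frac12\sup_KL$. Set $B=B(x,\ell)\subset B_4(x_i)$ and $g=\sup_B|\nabla q|$. We claim that, for a large constant $\Lambda$ and each level $b$,

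$$g\le\Lambda t/\ell^2\qquad\text{or}\qquad|q-b|\ge g\ell\ \text{ on }B.\tag{4.8}$$

Suppose that both fail. Then, $|q-b|\le3g\ell$ on $B$. By Markov's inequality, $|\nabla q|\ge g/2$ on a subset of $B$ of measure $\gtrsim\ell^2$. By Chebyshev's inequality, $|\bar p-q|\le g\ell$ and $|\nabla(\bar p-q)|\le g/4$ outside a set of measure $\lesssim\Lambda^{-2}\ell^2$. For large $\Lambda$, it follows that $F_t\gtrsim\ell^{-2}$ on a subset of $B$ of measure $\gtrsim\ell^2$. Hence, $\mathcal M(F_t^{1/2})(x)\ge c_1/\ell$ for a constant $c_1>0$, which we use in the definition of $L$. This contradicts $\ell=L(x)$.

If $p_h$ attains neither level on $K$, then $\Pi(p_h)$ is a polynomial there and $\eta_{K,\rm VI}=0$. Otherwise,

$$\eta_{K,\rm VI}\lesssim h_K\operatorname{osc}_Kp_h\lesssim h_K|p_h-q|_{1,K}+h_K^2g .$$

In the second case of (4.8), evaluation at a point with $p_h=b$ gives $g\ell\lesssim h_K^{-1}\|p_h-q\|_K$. In both cases, therefore,

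$$\eta_{K,\rm VI}^2\lesssim\delta^2\Big(H(x_i)^2|p_h-q|_{1,K}^2+\|p_h-q\|_K^2+t^2\min\Big\{1,\int_KL^{-2}\Big\}\Big).$$

By Lemma 4.2, the first two terms sum to $\lesssim T^2$ for each $i$. Summation over $i$ and (4.7) finish the proof. ∎

### 4.3 Proof of Theorem 2.1

We first count the triangles of the entire bisection hierarchy which are not $\delta$-fine. The triangles containing a given point have geometrically decreasing areas. Hence, their number is

$$\int_\Omega\ \sum_{K\ni x,\ K\text{ not fine}}|K|^{-1}\,dx\lesssim\delta^{-2}\int_\Omega L_t^{-2}\,dx\lesssim\delta^{-2}t^{-\tau}.\tag{4.9}$$

On these triangles, we use $\eta_K\le t$. On the others, we use Lemmas 4.2 and 4.3. This yields

$$\eta^2\lesssim\delta^{-2}t^{2-\tau}+\delta\,t^{-\tau}T^2\lesssim\delta^{-2}t^{2-\tau}+\delta\,\eta^2 .$$

For small $\delta$, the last term is absorbed. Thus, on every bisection mesh,

$$\max_K\eta_K\le t\le t_0\quad\Longrightarrow\quad\eta\lesssim t^{1-\tau/2}\ \text{ and }\ T\lesssim t.\tag{4.10}$$

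The two lemmas now give $\eta_K^2\le C\delta t^2$ for every $\delta$-fine triangle. We fix $\delta\le\delta_0$ with $C\delta<\kappa$.

Let $m_j$ be the largest indicator on $\mathcal T_j$, and suppose that $m_j\ge t>0$ for all $j<J$. A triangle marked in step $j$ is not $\delta$-fine with respect to $L_{m_j}$. By monotonicity, it is not $\delta$-fine with respect to $L_t$. No triangle is marked twice. Hence, (4.9) and (B1) imply

$$\#\mathcal T_J\lesssim t^{-\tau}.\tag{4.11}$$

For $J\ge1$, take $t=\min_{j<J}m_j$ and apply (4.10) in the minimizing step. Since $1-\tau/2=\tau s/2$, the theorem follows. The case $J=0$ is trivial. ∎

## 5 Triangulations fitted to the active set

### 5.1 Construction of the mesh

Let $0\ne q\in P^k$. We cut its zero set at singular points and, on curved components, at points with zero curvature or with a horizontal or vertical tangent. We also cut it at the boundary of the polygon under consideration. By Bézout's theorem, this produces boundedly many *basic arcs*. Each is convex and monotone in both coordinates, and may be a segment or a point. Zero polynomials are ignored.

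A subarc $\gamma$ of a basic arc is called *$t$-flat* if

$$\|q\|_{L^\infty(\operatorname{conv}\gamma)}\,|\operatorname{conv}\gamma|^{1/2}\le t .$$

This property passes to subarcs. Hence, repeatedly cutting off a maximal flat initial piece gives a partition into the least possible number of flat arcs.

**Lemma 5.1.**

(i) In a triangle $R$, the zero set of $q$ is covered by $\lesssim1+\big(\|q\|_{L^\infty(R)}|R|^{1/2}/t\big)^{2/7}$ arcs which are $t$-flat.

(ii) Let $Q$ be a convex polygon with boundedly many sides. Let the zero sets in $Q$ of two polynomials be partitioned into $n$ arcs which are $t$-flat. Then, $Q$ can be split into $\lesssim n+1$ triangles with the following property. If one of the polynomials, say $q$, changes sign on a triangle, then this triangle lies in a trapezoid $T_\gamma$ associated with an arc $\gamma$ of $q$, and $\|q\|_{L^\infty(T_\gamma)}|T_\gamma|^{1/2}\lesssim t$.

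The constants do not depend on the shapes of $R$ and $Q$.

*Proof.* (i) Map $R$ affinely to the reference triangle and normalize $\|q\|_{L^\infty(R)}=1$, so that $|\nabla q|\lesssim1$. The basic arcs have bounded total length and turning. For $m\ge1$, cut them into $\lesssim m$ pieces of length and turning at most $1/m$. The convex hull of a piece lies within $Cm^{-2}$ of it and has area $\lesssim m^{-3}$. Thus, the product defining flatness is $\lesssim m^{-7/2}$. Transforming back and choosing $m$ proves (i).

(ii) Let $T_\gamma$ be bounded by the chord of $\gamma$, the two tangents at its ends, and the tangent parallel to the chord. For straight arcs, $T_\gamma=\gamma$. Then, $\gamma\subset T_\gamma$ and $|T_\gamma|\le2|\operatorname{conv}\gamma|$. Norm equivalence for polynomials, after an affine map, gives the bound on $T_\gamma$.

Along one basic arc, the sides of the trapezoids form two monotone polygonal lines. Two monotone lines with $n_1$ and $n_2$ segments cross $O(n_1+n_2)$ times. Since there are boundedly many lines, they form with $\partial Q$ a planar graph with $O(n+1)$ vertices. Triangulate $Q$ along this graph without new vertices. If $q$ changes sign on a triangle, a curved arc $\gamma$ meets its interior. The triangle then lies in $T_\gamma$. ∎

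The mesh $\hat{\mathcal T}$ is obtained as follows. In each $K\in\mathcal T$, we partition the zero sets of the two polynomials $p_h-b$ into the least number of $t$-flat arcs, and apply Lemma 5.1 (ii). Hanging nodes are removed by triangulating further without new vertices.

### 5.2 Number of triangles

Applying Lemma 5.1 (i) directly on each $K$ would allow a turning of order one in every triangle, which is too wasteful. Instead, we compare consecutive tolerances.

**Lemma 5.2.** In the situation of Theorem 2.2, the total number of arcs is $\lesssim t^{-\tau}$.

*Proof.* The mesh $\mathcal T$ is reached by (4.11). All triangles marked before satisfy $h_K>\delta H_t$ on $K$. By (B2) and the Lipschitz continuity of $H_t$, all $K\in\mathcal T$ satisfy $h_K\gtrsim H_t$. Lemma 4.2, (4.10), Lemma 3.4 (iii) and an inverse estimate therefore give

$$|\bar p-p_h|\lesssim t/H_t\quad\text{in }\Omega.\tag{5.1}$$

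Let $\mathcal Q_t$ consist of the maximal dyadic squares whose side $h_Q$ is at most $H_t$ on their intersection with $\bar\Omega$. We identify them with these intersections, omitting those of zero area. We have $h_Q\simeq H_t$ on $Q$ and $\#\mathcal Q_t\lesssim t^{-\tau}$. These partitions are nested in $t$.

Choose $q_Q\in P^k$ with $|\bar p-b-q_Q|\le C_1t/h_Q$ on $Q$, and set $\beta_Q=Mt/h_Q$. By (5.1), we can fix $M\ge2C_1$ such that $\{p_h=b\}\cap Q$ lies in the *band* $\{|q_Q|<\beta_Q\}$. Let $n(t)$ be the least number of $t$-flat arcs needed for the zero sets in $Q$ of $q_Q\pm\beta_Q$, summed over $Q\in\mathcal Q_t$.

Apply Lemma 5.1 (ii) to $q_Q\pm\beta_Q$, on $Q$ or on a subcell. A resulting triangle $R$ which meets the band lies in $\{|q_Q|\le\beta_Q\}$ or in a trapezoid. Since $|R|^{1/2}\le h_Q$, in both cases

$$\|\bar p-b\|_{L^\infty(R)}\,|R|^{1/2}\lesssim t.\tag{5.2}$$

Let $t'=t/\Lambda$, and let $Q'\in\mathcal Q_{t'}$ be contained in $Q$. Lemma 3.4 (i) gives $t'/h_{Q'}\lesssim\Lambda^{-1/3}t/h_Q$. For large $\Lambda$, the zero sets in $Q'$ of $q_{Q'}\pm\beta_{Q'}$ thus lie in the band of $Q$.

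Restrict the arcs of $Q$ to the cells $Q'$. A basic arc meets $Q'$ in boundedly many components, so this leaves $\lesssim n(t)+\#\mathcal Q_{t'}$ arcs in total. Hence, the new zero sets are covered by $\lesssim n(t)+\#\mathcal Q_{t'}$ triangles $R\subset Q'$ satisfying (5.2). On these triangles, (5.2) also holds for $q_{Q'}\pm\beta_{Q'}$ in place of $\bar p-b$. By Lemma 5.1 (i),

$$n(t')\le C_2\,\Lambda^{2/7}\big(n(t)+(t')^{-\tau}\big),$$

where $C_2$ does not depend on $\Lambda$.

The condition $s<6$ means $\tau>2/7$. We can thus fix $\Lambda$ with $C_2\Lambda^{2/7-\tau}\le1/2$, and obtain

$$(t')^\tau n(t')\le\tfrac12\,t^\tau n(t)+C.$$

By Lemma 5.1 (i), $n$ is bounded on $[t_0/\Lambda,t_0]$. Induction gives $n(t)\lesssim t^{-\tau}$.

Consequently, $\{p_h=b\}$ is covered by $\lesssim t^{-\tau}$ triangles $R$ with (5.2), each contained in a cell of $\mathcal Q_t$. By (5.1), we may replace $\bar p$ by $p_h$ in (5.2). Each $R$ meets boundedly many $K\in\mathcal T$. We split the sets $R\cap K$ into boundedly many triangles and apply Lemma 5.1 (i) once more. ∎

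*Proof of Theorem 2.2.* The bound on $\#\hat{\mathcal T}$ follows from (4.11), Lemma 5.1 (ii) and Lemma 5.2. By (2.1), it remains to consider the interpolation error of $(p_h-b)^+$. It vanishes on triangles without a sign change. On a triangle contained in $T_\gamma$, it is bounded by a constant times the supremum over $T_\gamma$ of the corresponding polynomial, because the Lebesgue constant is affine invariant. Each arc thus contributes $\lesssim t^2$ to the squared error. Hence, $\|\hat u_h-\Pi(p_h)\|_\Omega^2\lesssim t^{2-\tau}$, and (2.2) and (4.10) finish the proof. ∎

## 6 Lower bounds and lack of efficiency

### 6.1 Proof of Theorem 2.3

The edges of the bisection hierarchy have finitely many directions. Near the given point, choose a short closed arc $\Sigma$ of the level line on which gradient and curvature do not vanish, and whose tangents avoid these directions.

As $\rho\to0$, the functions $\xi\mapsto\rho^{-1}(\bar u(x+\rho\xi)-\bar u(x))$ converge to nonzero truncated linear functions, uniformly for $x\in\Sigma$ and $|\xi|\le1$. For small $\rho$, this gives

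$$\inf_{q\in P^k}\|\bar u-q\|_{B(x,\rho)}\gtrsim\rho^2\qquad\text{for all }x\in\Sigma.$$

The part of $\Sigma$ within distance $\rho$ of a given edge has length $\lesssim\rho$ for bisection meshes, and $\lesssim\rho^{1/2}$ in general. Choose $\rho=c/N$ or $\rho=c/N^2$, respectively, with small $c$. Then, half of $\Sigma$ has distance more than $\rho$ from all edges. This half contains the centers of $\gtrsim1/\rho$ disjoint discs of radius $\rho$, each inside one triangle. Thus, $\|\bar u-v\|_\Omega^2\gtrsim\rho^3$, which gives both bounds.

To find such data, let $\mathcal S:L^2(\Omega)\to Z$ be the control-to-observation operator. There is a smooth $z$ such that $\psi=\mathcal S^\star z$ has a regular, curved level line through some $x_0\in\Omega$. In case D, take $z=A\psi$ with a radial bump $\psi$. In case B, approximate the normal derivative of $I_0(|x|)$ in $L^2(\Gamma)$ by smooth functions and use interior estimates.

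Set $u_b=\psi(x_0)$, $u_a=u_b-1$ and $y_d=\alpha z$. Since $\bar u$ is uniformly bounded, $\bar p/\alpha=\psi-\alpha^{-1}\mathcal S^\star\mathcal S\bar u$ converges to $\psi$ in $C^2_{\rm loc}(\Omega)$ as $\alpha\to\infty$. The hypothesis therefore holds for large $\alpha$. ∎

### 6.2 Proof of Theorem 2.4

Let $\Omega=(-1,1)^2$, $\alpha=1$, $u_a=0$ and $u_b=5$. Let $Y$ solve $-Y''+Y=\cosh$ with $Y'(\pm1)=0$. Then,

$$\bar u=\bar p=\cosh x_1+\cosh x_2,\qquad\bar y=Y(x_1)+Y(x_2)$$

is the solution for $y_d=\bar y+\sinh1$, and the bounds are strictly inactive. Since $Y$ is not a polynomial, there is a point $x_*$ inside an edge with $D^{k+1}\bar y(x_*)\neq0$.

Put $\varrho=h^{2k/(2k+1)}$. In a uniform bisection mesh of size $\simeq h$, choose a triangle $K_0$ at distance $\simeq\varrho$ from both $x_*$ and $\Gamma$. Repeatedly bisect all triangles with $h_K>h^2$ and $\operatorname{dist}(K,K_0)>C_0h$. For large $C_0$, property (B2) shows that $K_0$ is never bisected. In the final mesh, $h_K\gtrsim h^2$ for all $K$, and all triangles with $h_K>h^2$ lie in a disc $D$ of radius $\simeq h$.

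*Upper bound for the error.* Let $\mathcal R$ be the Ritz projection and $v\in\{\bar y,\bar p\}$. Interpolation and duality give

$$\|v-\mathcal Rv\|_{H^1(\Omega)}\lesssim h^{k+1},\qquad\|v-\mathcal Rv\|_\Omega\lesssim h^{k+2}.$$

Let $\varphi=\mathcal S^\star g$ with $\|g\|_\Gamma=1$. The kernel bounds in the proof of Lemma 4.1 give $|\nabla\varphi|\lesssim d^{-1/2}$. By interior estimates, $|D^{k+1}\varphi|\lesssim\varrho^{-k-1/2}=h^{-k}$ on $D$. Moreover, $\|\varphi\|_{H^{3/2}(\Omega)}\lesssim1$ by Jerison and Kenig [1981]. We use the first bound on the triangles with $h_K>h^2$ and the second on the others. This gives $\|\varphi-\mathcal I\varphi\|_{H^1(\Omega)}\lesssim h$, and therefore $\|\bar y-\mathcal R\bar y\|_\Gamma\lesssim h^{k+2}$.

Let $u_h=p_h$ and $y_h=\mathcal S_hu_h$ solve the unconstrained discrete problem, where $\mathcal S_h$ is the discrete version of $\mathcal S$. Then,

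$$(1+\mathcal S_h^\star\mathcal S_h)(u_h-\bar u)=\mathcal R\bar p-\bar p+\mathcal S_h^\star(\bar y-\mathcal R\bar y).$$

It follows that $\operatorname{err}(y_h,u_h,p_h)\lesssim h^{k+2}$. An inverse estimate gives $\|p_h-\bar p\|_{L^\infty(\Omega)}\lesssim h^k$. For small $h$, this triple therefore solves both constrained schemes.

*Lower bound for the estimator.* Let $\tilde y=A^{-1}u_h$, so that $\|\tilde y-\bar y\|_{H^2(\Omega)}\lesssim h^{k+2}$. The distance of $\bar y$ to $P^k$ in $L^2(K_0)$ is $\gtrsim h^{k+2}$, while that of $\tilde y-\bar y$ is $\lesssim h^{k+4}$. Reliability of the $L^2(\Omega)$-estimator and the standard efficiency of the energy estimator for piecewise polynomial data yield

$$h^{2k+4}\lesssim\|\tilde y-y_h\|_\Omega^2\lesssim\sum_Kh_K^2R_K(y_h)^2,\qquad\sum_KR_K(y_h)^2\lesssim\|\tilde y-y_h\|^2_{H^1(\Omega)}\lesssim h^{2k+2}.$$

For small $c$, the sum of $R_K(y_h)^2$ over the triangles with $h_K\ge ch$ is thus $\gtrsim h^{2k+2}$. These triangles lie in $D$, where $d_K\simeq\varrho$. Hence,

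$$\Big(\sum_K\eta_{K,\rm state}^2\Big)^{1/2}\gtrsim h^k\varrho^{1/2-k}h^{k+1}=h^{k+2}\,h^{-1/(2k+1)} .\qquad∎$$

Since $\|\tilde y-y_h\|_\Gamma\lesssim h^{k+2}$, the $L^2(\Gamma)$-estimator for the state equation alone is not efficient either. Oscillation terms do not repair this. The state equation has piecewise polynomial data, and the oscillation of $y_d$ on the boundary edges is $O(h^{2k+2})$.

## 7 Conclusion and outlook

For problem (1.1) with smooth desired state and fixed polynomial degree, the limiting exponents are $3/2$ on bisection meshes and $3$ on arbitrary triangulations. These limits are already imposed by a regular curved kink, and degenerate active sets do not lower them. The first is attained for $k\ge2$ by the method of Schneider and Wachsmuth, even with boundary observation, where the estimator is not efficient. The second is approached for $k\ge5$ by fitting the mesh to the discrete active set.

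We have not shown that the exponent $3$ itself is attained, nor that the bound of Theorem 2.1 holds for every single iterate. Our constants depend on $\alpha$, and we count triangles rather than arithmetic operations. Three-dimensional domains and nonconstant bounds remain to be treated.
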